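# Catastrophic Overfitting at Every Optimum

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial Training (AT) can return a classifier that withstands its training attack yet has almost no true robustness, a failure called Catastrophic Overfitting (CO). On any well separated dataset, *some* classifiers with nearly optimal Projected Gradient Descent (PGD) loss are known to fail in this way. We study two questions left open by that result: (1) When do *all* nearly optimal networks fail? and (2) Do small weights combined with many PGD steps prevent it? For wide ReLU networks of any fixed depth with weight decay, we prove that every network within a factor two of the optimal objective presents CO once $\epsilon\sqrt d$ is large compared with the spread of the data. Here $\epsilon$ is the adversarial budget and $d$ is the dimension. The bounds do not depend on the number of steps, the step sizes or the initialization radius. Conversely, all such networks are robust on almost all samples when $\epsilon\sqrt d$ is small compared with the margin. For bounded data with constant margin and bounded covariance, this places a phase transition at $\epsilon=\Theta(d^{-1/2})$, however many PGD steps are used.

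## 1 Introduction

Adversarial Training (AT) (Madry et al., 2018) fits a Neural Network (NN) to inputs perturbed by Projected Gradient Descent (PGD). Since PGD only approximates the worst perturbation, a network can defeat it without being robust. This is Catastrophic Overfitting (CO) (Wong et al., 2020; Andriushchenko & Flammarion, 2020).

Our starting point is *A Mechanistic View of Catastrophic Overfitting*, cited as [MV]. Its main result (Thm 5.3 and Cor 5.4) constructs, on any well separated dataset, a classifier with almost zero multi-step PGD loss and zero robust accuracy. Robust classifiers attain equally small loss on such data, so this does not show that the objective favors CO. That preference is exhibited in [MV] only for one-parameter models on two points, under a single-step attack. We therefore ask:

> **Q1:** *On a general dataset, when does every nearly optimal NN present CO?*

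The classifier of [MV] is discontinuous, and its guarantee requires slopes that grow with the number of steps $S$. Based on a sinusoidal model, [MV, Cor 4.3] proposes bounding the weights and increasing $S$. This raises a second question:

> **Q2:** *Do small weights and many PGD steps exclude CO in ReLU networks?*

We answer **Q2** negatively. A single ReLU network, whose layer norms have product $O(1/(\epsilon\sqrt d))$ per unit of margin, presents CO for all $S$ at once. It steers PGD into writing the label onto the input, and then reads it back. This leads to our answer to **Q1**, Thm 4.1. When $\epsilon\sqrt d$ is large, any network that competes with this one under weight decay has weights too small to tell the samples apart. It must take its prediction from the perturbation, and so cannot be robust.

We thus strengthen the conclusion of [MV] from the existence of a CO solution to the absence of any other nearly optimal solution. This requires a lower bound on $\epsilon\sqrt d$, which the existence result does not. Thm 5.1 shows that some such bound is necessary.

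Sec. 2 fixes the setting and reviews earlier work. Sec. 3 builds the small network, Sec. 4 states the main theorem, and Sec. 5 locates the phase transition. Proofs are in the appendix.

**Notation:** We write $[n]=\{1,\dots,n\}$ and $u_-=\max\{-u,0\}$. The norms $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ are Euclidean, Frobenius and spectral. The map $\mathrm{clip}_r$ projects each coordinate onto $[-r,r]$.

## 2 Background

Sec. 2.1 defines the objective, Sec. 2.2 defines CO, and Sec. 2.3 discusses related work.

### 2.1 Adversarial training with weight decay

Let $\{(x_i,y_i)\}_{i=1}^n\subset\mathbb R^d\times[o]$ contain at least two labels. Throughout, the dataset is *well separated*: $\|x_i-x_{i'}\|_\infty>2\epsilon$ for $i\ne i'$. Thus the boxes $Q_i=x_i+[-\epsilon,\epsilon]^d$ are disjoint. With $\bar x$ the mean of the inputs, define

$$R=\max_i\|x_i-\bar x\|,\qquad \nu^2=\Big\|\frac1n\sum_i(x_i-\bar x)(x_i-\bar x)^\top\Big\|_{\rm op},\qquad D=\min\Big\{d,\frac{\epsilon^2d^2}{R^2}\Big\}.$$

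For data in $[0,1]^d$ we have $R\le\sqrt d$ and $\epsilon<1/2$, so $D\ge\epsilon^2d$.

Let $f_\theta:\mathbb R^d\to\mathbb R^o$ be a fully connected ReLU network with $L\ge2$ affine layers, weight matrices $W_1,\dots,W_L$ and unpenalized biases. Put $N(\theta)=\prod_l\|W_l\|_F$. Gradients are computed by backpropagation with $\mathrm{ReLU}'(0)=0$.

An architecture is *wide* if every hidden layer has at least $w_0$ units. For $L\ge3$, $w_0=2nd+4o$. For $L=2$, $w_0$ is a finite number determined by the dataset, $o$ and $\epsilon$ (Sec. A). It never depends on the attack.

With $\mathcal L$ the cross-entropy loss, PGD draws $\delta^i_0$ uniformly from $[-\sigma,\sigma]^d$ and iterates

$$\delta^i_s=\mathrm{clip}_\epsilon\Big(\delta^i_{s-1}+\alpha_s\epsilon\,\mathrm{sign}\,\nabla_x\mathcal L\big(f_\theta(x_i+\delta^i_{s-1}),y_i\big)\Big),\qquad s\in[S].$$

The attack is *admissible* if $0\le\sigma\le\epsilon$, all $\alpha_s>0$, and $\sum_s\alpha_s\ge1$. The last condition says that it can travel from the center of the box to the boundary. The schedules $\alpha_s=1/S$ and $\alpha_s=2/S$ of [MV] both qualify. For weight decay $\lambda>0$, the objective is

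$$J(\theta)=\mathcal L_{\rm PGD}(\theta)+\frac\lambda2\sum_{l=1}^L\|W_l\|_F^2,\qquad \mathcal L_{\rm PGD}(\theta)=\frac1n\sum_i\mathbb E\,\mathcal L\big(f_\theta(x_i+\delta_S^i),y_i\big).$$

**Definition 2.1** (Near-optimal network). A parameter $\theta$ is *near-optimal* if $J(\theta)\le2\inf J$, the infimum being over the given architecture.

This includes all global minimizers. Near-optimal networks exist because $\inf J>0$: as the weights tend to zero, the logits become constant across the boxes and cannot fit two labels.

### 2.2 Catastrophic overfitting

The margin of label $y$ at $z$ is $\mu_y(z)=f_\theta(z)_y-\max_{a\ne y}f_\theta(z)_a$. Sample $i$ is *robust* if $\mu_{y_i}>0$ throughout $Q_i$.

**Definition 2.2** ($(\beta,\eta)$-CO, after [MV]). A network presents $(\beta,\eta)$-CO if its accuracy on the points $x_i+\delta^i_S$, averaged over the initialization, is at least $1-\beta$, while at most $\eta n$ samples are robust.

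### 2.3 Existing explanations

**Labels carried by perturbations:** Kurakin et al. (2017) observed that single-step attacks leak the label. He et al. (2023) attributed CO to networks embedding information in the perturbation and recognizing it with dedicated channels. Pan et al. (2025) found that this information transfers between samples, and Zhao et al. (2026) described it as a backdoor with universal class triggers. Ortiz-Jimenez et al. (2023) induced CO by adding label-dependent patterns to the data. The idea of writing and reading a label comes from these empirical works. We prove that the regularized objective forces this behavior, for any $S$.

**Optimization:** Gao et al. (2019) prove that wide networks reach low loss against the training attack, which does not certify robustness. Karimireddy et al. (2019) give a convex function on which sign descent makes no progress for any step sizes; see also Parshakova et al. (2026). We need a stronger effect, a definite increase that survives projection and random initialization. Lemma A.3 adapts the connection between weak regularization and normalized margin of Wei et al. (2019).

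## 3 CO with small weights

We describe the mechanism in three dimensions in Sec. 3.1, and apply it to arbitrary data in Sec. 3.2.

### 3.1 A three-neuron model

For $m\in\mathbb R^3$, let

$$\psi(m)=\sum_{k=1}^3\mathrm{ReLU}\Big(m_k-\sum_{l<k}m_l-\frac k{100}\Big).$$

**Lemma 3.1** (Properties of $\psi$).

(a) *Both $\psi$ and $\nabla\psi$ vanish when $\|m\|_\infty\le1/100$.*

(b) *For all $m$, $\ \frac14\big(m_1+m_2+m_3-\frac{11}{100}\big)\le\psi(m)\le3\|m\|_1$.*

(c) *At every point, at most one partial derivative of $\psi$ is positive, and that derivative equals $1$.*

Now add a small negative multiple of $m_1+m_2+m_3$ to $\psi$. By (c), a sign *descent* step on the resulting function lowers at most one coordinate and raises the others. The next lemma shows that the sum of the coordinates then grows, and by (b) so does the lower bound on $\psi$.

**Lemma 3.2** (Progress for any step sizes). *Three numbers start at $0$. At step $s$, each moves by $\pm\alpha_s$ and is clipped to $[-1,1]$, and at least two of the moves are upward. If $\sum_s\alpha_s\ge1$, the final sum is at least $1$.*

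### 3.2 From three neurons to any dataset

Take disjoint blocks $B_1,B_2,B_3\subset[d]$ of size $q=\lfloor d/3\rfloor$, and give each class $a$ a codeword $v_a\in\{\pm1\}^d$. For a target margin $M\ge1$, define

$$m_{a,k}(z)=\frac1{\epsilon q}\sum_{j\in B_k}v_{a,j}(z_j-\bar x_j),\qquad g_a(z)=40M\,\psi\big(m_{a,1}(z),m_{a,2}(z),m_{a,3}(z)\big).\tag{1}$$

Our classifier is $f=g+\tau h$. The network $h$ steers PGD towards $v_{y_i}$ inside $Q_i$, and $g$ reads the result. Although $h$ may be complicated, PGD sees only the sign of the gradient. Hence $\tau>0$ can be so small that $h$ adds almost nothing to the norm.

From now on, $\kappa=1/(6\cdot10^6)$. We have not optimized constants.

**Theorem 3.3** (One small network presents CO for every $S$). *Let $D\ge16$ and $p=15o^2e^{-\kappa D}$. For every $\sigma\in[0,\epsilon]$ and $M\ge1$, every wide architecture contains a network with*

$$0<N(\theta)\le114\,(3o)^{L/2}\frac{M}{\epsilon\sqrt d}$$

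*that, simultaneously for all admissible attacks with initialization radius $\sigma$, presents $(p,p)$-CO and satisfies*

$$\mathcal L_{\rm PGD}(\theta)\le2o\,e^{-M}+121Mp.$$

For comparison, [MV, Thm 5.3] bounds the loss by $(o-1)e^{2\epsilon}(e^{-b}+Sa/(2\epsilon))$ using a classifier of slope $b/a$. In Thm 3.3, neither the loss bound nor the norm bound involves $S$.

## 4 CO at every optimum

A near-optimal network must compete with the network of Thm 3.3. This gives our main result.

**Theorem 4.1** (All near-optimal networks present CO). *There are $c,C>0$, depending only on $o$ and $L$, with the following property. Take any well separated dataset, wide architecture and admissible attack. Set*

$$t=\frac{\lambda}{(\epsilon^2d)^{1/L}},\qquad\beta=t^{1/3},\qquad\eta=\frac{C\nu^2}{\epsilon^2d},$$

*and suppose that $e^{-\kappa D/2}\le t\le c$. Then every near-optimal network satisfies:*

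(i) *Its PGD accuracy is at least $1-\beta$.*

(ii) *There is a set $I$ of at least $(1-\eta)n$ samples on which the perturbation dictates the prediction. For each class $a$ of frequency greater than $\beta+\eta$, there is a single $\delta^{(a)}\in[-\epsilon,\epsilon]^d$ such that $x_i+\delta^{(a)}$ is classified as $a$ for all $i\in I$.*

(iii) *If two classes have frequency greater than $\beta+\eta$, the network presents $(\beta,\eta)$-CO.*

*If $\epsilon^2d\ge CR^2$, the same statements hold with $\eta=0$.*

For data in $[0,1]^d$ and any fixed $\lambda>0$, the condition on $t$ holds as soon as $\epsilon^2d$ exceeds a constant. Part (ii) shows that class triggers, as observed by Zhao et al. (2026), are a necessary feature of near-optimal networks in this regime.

Every well separated dataset enters this regime when uninformative coordinates are added.

**Corollary 4.2** (Any dataset, any budget, any weight decay). *Fix $L$, $\epsilon,\lambda>0$ and a well separated dataset. Append zero coordinates, which the attack may also perturb, to reach dimension $d$. For all sufficiently large $d$ and all admissible attacks, every near-optimal wide network presents $(\beta,0)$-CO with $\beta=\lambda^{1/3}(\epsilon^2d)^{-1/(3L)}$.*

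Large variance alone does not protect a dataset. It suffices that samples can be paired across classes with differences that are small, on average, in each fixed direction.

**Proposition 4.3** (Paired samples). *Under the hypotheses of Thm 4.1, let $\pi$ be a permutation of $[n]$ with $y_{\pi(i)}\ne y_i$ for all $i$. Put $\rho^2=\|\frac1n\sum_i(x_i-x_{\pi(i)})(x_i-x_{\pi(i)})^\top\|_{\rm op}$. Every near-optimal network has robust accuracy at most $\beta+C\rho^2/(\epsilon^2d)$.*

Regarding **Q2**, the remedy that [MV] derives for the sinusoidal model does not carry over to ReLU networks. In the regime of Thm 4.1, no number of steps makes a robust network near-optimal.

## 5 The phase transition

Say that the dataset has *margin $\gamma>0$* if some network of the given architecture has $N(\theta)\le1$ and $\mu_{y_i}(x_i)\ge\gamma$ for all $i$.

**Theorem 5.1** (The robust phase). *There is $c>0$, depending only on $o$ and $L$, such that the following holds for every admissible attack. If the dataset has margin $\gamma$, $\epsilon\sqrt d\le c\gamma$, and $t=\lambda\gamma^{-2/L}\le c$, then every near-optimal network has robust accuracy at least $1-t^{1/3}$.*

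**Corollary 5.2** (The critical budget is $\Theta(d^{-1/2})$ for every $S$). *Fix $o$, $L$, $\nu_0,\gamma>0$ and $\xi\in(0,1/4)$. For every sufficiently small $\lambda>0$ there are $K_1,K_2>0$, independent of $n$, $d$ and the attack, with the following property. Take a well separated dataset in $[0,1]^d$ with $\nu\le\nu_0$, margin $\gamma$, and two classes of frequency greater than $2\xi$. For every admissible attack, every near-optimal wide network*

- *has robust accuracy at least $1-\xi$ if $\epsilon\le K_1/\sqrt d$;*
- *presents $(\xi,\xi)$-CO if $\epsilon\ge K_2/\sqrt d$.*

*Remark* 5.3 (CO on an easy task). Label $\{0,1\}^d$ by its first coordinate, so that $\nu=1/2$. The one-neuron logits $(0,\mathrm{ReLU}(z_1+1)-3/2)$ have margin $1/2$ and are robust for all $\epsilon<1/2$. Nevertheless, every near-optimal wide network presents CO throughout $K_2/\sqrt d\le\epsilon<1/2$.

Thms 4.1 and 5.1 leave a gap when $\gamma\ll\nu$. If the Lipschitz constant is penalized instead of the weights, one quantity governs both sides.

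**Theorem 5.4** (Lipschitz penalty). *Consider two-layer networks of all finite widths and any admissible attack. Replace weight decay by $\lambda\,\mathrm{Lip}(\theta)$, where $\mathrm{Lip}(\theta)$ is the Euclidean Lipschitz constant of $f_\theta$ on the convex hull of the boxes. Let $r=\min_{y_i\ne y_{i'}}\|x_i-x_{i'}\|$. There are $c,C>0$, depending only on $o$, such that:*

(i) *If $\epsilon\le cr/\sqrt d$ and $\lambda/r\le c/n^3$, every near-optimal network is robust at all samples.*

(ii) *If $\epsilon\ge Cr/\sqrt d$ and $e^{-\kappa D/2}\le\lambda/(\epsilon\sqrt d)\le c/n^3$, none is. Each has PGD accuracy above $1-1/n$, and is non-robust at every sample within Euclidean distance $\epsilon\sqrt d/C$ of a differently labeled sample.*

## 6 Conclusions

In high dimension, a label written by the attack can be read with smaller weights than a label carried by the data. Weight decay then makes CO a property of every near-optimal ReLU network. Neither extra PGD steps nor random initialization changes the order of the critical budget in Cor 5.2.

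**Limitations and future work:** Like [MV], we analyze the objective and do not prove that training reaches a near-optimal network. The distinction matters: Pan (2026) reports that the training loss can be almost flat at the onset of CO, and [MV] observes that extra steps delay CO in practice. Our constants are too large to predict thresholds on standard image benchmarks. The proofs concern the last PGD iterate and do not cover objectives with a clean-loss term. A quantitative width bound for $L=2$, and the gap between $\gamma$ and $\nu$ under weight decay, remain open.

## Contents of the appendix

Sec. A constructs the steering network and bounds near-optimal networks. Sec. B proves the results of the main text.

## A Auxiliary results

We use Hoeffding's (1963) inequalities in two forms. For independent uniform signs $\chi_j$ and real numbers $b_j$,

$$\mathbb P\Big(\max_k\Big|\sum_{j\le k}b_j\chi_j\Big|>s\Big)\le2e^{-s^2/(2\|b\|^2)}.\tag{2}$$

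Also, a sum of $k$ independent $[0,1]$-valued variables exceeds its mean by $s$ with probability at most $e^{-2s^2/k}$.

Multiplying each $W_l$ by $s_l>0$ and the $l$-th bias by $s_1\cdots s_l$ multiplies the logits and their gradients by $\prod_ls_l$. We call this *rescaling*.

Finally, let $U=W_1/\|W_1\|_F$, or $U=0$ if $W_1=0$. Since ReLU is $1$-Lipschitz,

$$|\mu_y(z)-\mu_y(z')|\le\sqrt2\,N(\theta)\|U(z-z')\|\le\sqrt2\,N(\theta)\|z-z'\|.\tag{3}$$

**Lemma A.1** (Approximation). *On a compact cube, any smooth function and its gradient can be simultaneously and uniformly approximated by a two-layer ReLU network and its backpropagated gradient.*

*Proof.* Polynomials are dense in $C^1$ of the cube, and every polynomial is a finite sum of terms $P(\langle w,z\rangle)$ with $P$ a univariate polynomial (see Pinkus, 1999). Interpolate each $P$ linearly on a grid $s_0<\dots<s_K$, where $(s_0,s_K)$ contains the range of $\langle w,z\rangle$. The interpolant has the form $P(s_0)+\sum_{k<K}b_k\mathrm{ReLU}(s-s_k)$. Its backpropagated derivative on $(s_k,s_{k+1}]$ is the secant slope of $P$ on that interval. Values and derivatives therefore converge uniformly as the grid is refined. $\square$

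**Lemma A.2** (Steering). *For any codewords there is a depth-$L$ ReLU network $h$ such that*

$$\tfrac12\le v_{y_i,j}\big(\partial_jh_a(z)-\partial_jh_{y_i}(z)\big)\le\tfrac32\qquad\text{for all }i,\ z\in Q_i,\ a\ne y_i,\ j\in[d].$$

*For $L\ge3$, width $2nd+o$ suffices.*

*Proof.* Let $L=2$. The boxes are disjoint and compact, so for each $a$ some smooth function equals $-\langle v_a,z\rangle$ near the boxes of class $a$ and vanishes near the others. By Lemma A.1, choose $h_a$ matching its partial derivatives within $1/4$ on all boxes.

Let $L\ge3$. The first layer has $2nd$ units from which we form

$$\Delta_i(z)=\sum_j\big[\mathrm{ReLU}(z_j-x_{ij}-\epsilon)+\mathrm{ReLU}(x_{ij}-z_j-\epsilon)\big].$$

It has $o$ further units that transmit the $\langle v_a,z\rangle$, with biases keeping them active on all boxes. The second layer computes

$$H_i(z)=\mathrm{ReLU}\big(\epsilon d+1-\langle v_{y_i},z-x_i\rangle-T\Delta_i(z)\big).$$

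On $Q_i$, both $\Delta_i$ and its gradient vanish, so $H_i$ is active with gradient $-v_{y_i}$. On any other box $Q_{i'}$ we have $\Delta_i\ge\|x_i-x_{i'}\|_\infty-2\epsilon>0$, so $H_i$ is inactive for large $T$. Pass the $H_i$ through identity layers if $L>3$, and output $h_a=\sum_{i:y_i=a}H_i$. $\square$

For $L=2$, define $w_0$ as $3o$ plus the largest width needed in Lemma A.2 over the finitely many choices of codewords.

**Lemma A.3** (Near-optimal networks). *Let $A\ge1$ and $C_1=(4A)^{L/2}$. There is $c_1\in(0,1/e]$, depending only on $A$ and $L$, such that the following holds. Let $\gamma>0$, $t=\lambda\gamma^{-2/L}\le c_1$ and $M=\log(1/t)$. Suppose some $\theta_0$ has $0<N(\theta_0)\le AM/\gamma$ and $\mathcal L_{\rm PGD}(\theta_0)\le At$. Then every near-optimal $\theta$ satisfies*

$$N(\theta)\le\frac{C_1M}\gamma,\qquad\frac1n\sum_i\mathbb P\Big(\mu_{y_i}(x_i+\delta^i_S)\le\frac M2\Big)\le t^{1/3}.$$

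*In particular, all but $t^{1/3}n$ samples are* confident*, meaning that $\mu_{y_i}>M/2$ somewhere in $Q_i$.*

*Proof.* Rescale $\theta_0$ so that its layers have equal norms, leaving the logits and the attack unchanged. Since $A,M\ge1$ and $L\ge2$,

$$J(\theta)\le2J(\theta_0)\le2At+Lt(AM)^{2/L}\le2LAtM^{2/L}.$$

By the AM–GM inequality, $J(\theta)\ge\frac{\lambda L}2N(\theta)^{2/L}$, which gives the first bound.

A point of margin at most $M/2$ has loss at least $\log(1+\sqrt t)\ge\sqrt t/2$. Since $\mathcal L_{\rm PGD}(\theta)\le2LAtM$, Markov's inequality bounds the averaged probability by $4LA\sqrt t\log(1/t)$. This is at most $t^{1/3}$ if $c_1$ is small enough. Each sample that is not confident contributes $1/n$ to that average. $\square$

## B Proofs

*Proof of Lemma 3.1.* Let $s_k$ be the argument of the $k$-th ReLU. If $\|m\|_\infty\le1/100$, all $s_k\le0$, which gives (a). For (b), use $\psi\ge s_1+s_2/2+s_3/4$ and $\mathrm{ReLU}(s_k)\le\|m\|_1$. For (c),

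$$\partial_k\psi=\mathbb 1[s_k>0]-\sum_{l>k}\mathbb 1[s_l>0],$$

which is positive only if $k$ is the largest active index, and then equals $1$. $\square$

*Proof of Lemma 3.2.* Let $A_s=\min\{1,\alpha_1+\dots+\alpha_s\}$ and $A_0=0$. We show by induction that the sum after step $s$ is at least $A_s$.

Pick two numbers that move upward at step $s$. If both end at $1$, the sum is at least $1$. Otherwise one of them gains the full $\alpha_s$, which offsets any loss of the third number. The other was at most $A_{s-1}$ before the step, so it gains at least $\min\{\alpha_s,1-A_{s-1}\}=A_s-A_{s-1}$. $\square$

*Proof of Thm 3.3.* The proof has four parts:

i) We choose codewords for which a good event, independent of the step sizes, almost always holds.

ii) We assemble the network and bound its norm.

iii) We follow PGD on the good event.

iv) We bound the loss and the two accuracies.

Note that $D\ge16$ implies $q\ge d/4$ and $R\le\epsilon q$.

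**i) Codewords.** Draw all $v_{a,j}$ as independent uniform signs. Fix $i$, and write $y=y_i$ and $u_j=v_{y,j}\delta^i_{0,j}/\epsilon$. The $u_j$ are independent and uniform on $[-\sigma/\epsilon,\sigma/\epsilon]$. Let $E_i$ be the event that:

- (E1) $|m_{a,k}(x_i)|\le1/200$ for all $a,k$;
- (E2) $\big|\frac1q\sum_{j\in B_k}v_{a,j}v_{y,j}\Phi(u_j)\big|\le1/200$ for all $a\ne y$, all $k$, and all nondecreasing $\Phi:[-1,1]\to[-1,1]$;
- (E3) $\frac1q\sum_{j\in B_1\cup B_2\cup B_3}(u_j)_-\le31/40$.

By Eq. (2), (E1) fails with probability at most $6o\exp(-\epsilon^2q^2/(80000R^2))$.

For (E2), fix $a$ and $k$, condition on $v_y$ and $\delta_0^i$, and order $B_k$ by increasing $u_j$. The products $v_{a,j}v_{y,j}$ are then independent uniform signs. Let $G_1,\dots,G_q$ be their partial sums, and let $\phi_1\le\dots\le\phi_q$ be the corresponding values of $\Phi$. Summation by parts gives

$$\Big|\sum_{j\in B_k}v_{a,j}v_{y,j}\Phi(u_j)\Big|=\Big|G_q\phi_q-\sum_{l<q}G_l(\phi_{l+1}-\phi_l)\Big|\le3\max_l|G_l|.$$

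The right side does not involve $\Phi$. By Eq. (2), (E2) fails with probability at most $6(o-1)e^{-q/720000}$.

Since $\mathbb E(u_j)_-\le1/4$, (E3) fails with probability at most $e^{-q/2400}$. Altogether, $\mathbb P(E_i^c)\le12o\,e^{-2\kappa D}$.

Let $Z_i=\sum_{a,k}(1+|m_{a,k}(x_i)|)\ge3o$. Since $\mathbb E\,m_{a,k}(x_i)^2\le R^2/(\epsilon q)^2\le1$, we have $(\mathbb EZ_i^2)^{1/2}\le6o$. By Cauchy–Schwarz,

$$\mathbb E\big[Z_i\mathbb 1_{E_i^c}\big]\le6o\sqrt{12o}\,e^{-\kappa D}\le p.$$

We can therefore fix codewords such that

$$\frac1n\sum_iZ_i\,\mathbb P(E_i^c)\le p,\tag{4}$$

where probabilities are now over the initialization alone.

**ii) The network.** Realize $g$ from Eq. (1) with $3o$ units in the first layer, followed by identity layers and the output layer. The first matrix has squared norm $6o/(\epsilon^2q)$. Each identity matrix has norm $\sqrt{3o}$, and the output matrix has norm $40M\sqrt{3o}$. The product of the norms is

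$$40\sqrt2\,(3o)^{L/2}\frac M{\epsilon\sqrt q}<114\,(3o)^{L/2}\frac M{\epsilon\sqrt d}.$$

Take $h$ from Lemma A.2, rescale each of its layers by $\tau^{1/L}$, and place it in parallel with $g$. The result computes $f=g+\tau h$ and fits in any wide architecture. Its layer norms tend to those of $g$ as $\tau\to0$.

Fix $\tau>0$ so small that the norm bound still holds, that $3\tau/2<40M/(\epsilon q)$, and that $\tau|h_a|\le1/4$ on all boxes for all $a$. None of these choices involves $S$ or the step sizes.

**iii) The trajectory.** Fix an admissible attack and suppose $E_i$ holds. We claim that for each $s$ and $k$,

$$v_{y,j}\delta^i_{s,j}/\epsilon=\Phi_{s,k}(u_j)\qquad(j\in B_k),\tag{5}$$

where $\Phi_{0,k}$ is the identity and $\Phi_{s,k}=\mathrm{clip}_1(\Phi_{s-1,k}+\alpha_se_{s,k})$. Here $e_{s,1},e_{s,2},e_{s,3}$ are signs, at most one of which is negative. All such maps are nondecreasing and $1$-Lipschitz.

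The claim holds for $s=0$. Assume it holds at step $s<S$, and let $z=x_i+\delta_s^i$. For $a\ne y$, (E1) and (E2) give $|m_{a,k}(z)|\le1/100$. Hence $g_a$ and its gradient vanish at $z$, by Lemma 3.1(a). Writing $P_a>0$ for the softmax probabilities, we obtain for $j\in B_k$

$$v_{y,j}\,\partial_j\mathcal L(f(z),y)=\sum_{a\ne y}P_a\Big[\tau v_{y,j}\big(\partial_jh_a(z)-\partial_jh_y(z)\big)-\frac{40M}{\epsilon q}\,\partial_k\psi\big(m_y(z)\big)\Big],$$

where $m_y=(m_{y,1},m_{y,2},m_{y,3})$. The first term in each bracket lies in $[\tau/2,3\tau/2]$. So the expression is negative if $\partial_k\psi=1$ and positive if $\partial_k\psi\le0$. Its sign is the same throughout $B_k$, and by Lemma 3.1(c) it is negative on at most one block. Clipping commutes with sign changes, so Eq. (5) holds at step $s+1$.

Now let $z=x_i+\delta^i_S$. As above, $g_a(z)=0$ for $a\ne y$. Lemma 3.2 gives $\sum_k\Phi_{S,k}(0)\ge1$. Monotonicity and the Lipschitz property give $\Phi_{S,k}(u)\ge\Phi_{S,k}(0)-u_-$. With (E1) and (E3),

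$$\sum_km_{y,k}(z)\ge-\frac3{200}+1-\frac{31}{40}=\frac{21}{100}.$$

Lemma 3.1(b) yields $g_y(z)\ge M$, and therefore $\mu_y(z)\ge M-1/2>0$.

**iv) Loss and accuracy.** On $E_i$, the PGD point is correctly classified, with loss at most $(o-1)e^{1/2-M}\le2oe^{-M}$. Everywhere on $Q_i$, Lemma 3.1(b) gives $0\le g_a\le120MZ_i$, so the loss is at most $\log o+\frac12+120MZ_i\le121MZ_i$. Eq. (4) now gives the loss bound, and PGD accuracy at least $1-p$.

Suppose $\mathbb P(E_i)>0$. Choose $a\ne y$ and let $z=x_i+\epsilon v_a\in Q_i$. By (E1), and (E2) with $\Phi\equiv1$, we have $g_y(z)=0$. By (E1), each $m_{a,k}(z)\ge199/200$, so $g_a(z)\ge M$. Thus $z$ is misclassified. Every robust sample therefore has $\mathbb P(E_i^c)=1$, and by Eq. (4) there are at most $pn$ of them. $\square$

*Proof of Thm 4.1.* Let $A=\max\{1816o^2,114(3o)^{L/2}\}$, and take $c_1,C_1$ from Lemma A.3. Set $c=c_1$, $C=36C_1^2$, $\gamma=\epsilon\sqrt d$ and $M=\log(1/t)$.

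The hypothesis on $t$ gives $D\ge2/\kappa\ge16$ and $p\le15o^2t^2$. Since $Mt\le1$, Thm 3.3 supplies a network with $0<N\le AM/\gamma$ and PGD loss at most $2ot+1815o^2t\le At$. Lemma A.3 therefore applies, and (i) follows.

Fix a near-optimal $\theta$, and put $r_0=\gamma/(6C_1)$. Let $i'$ be confident, and choose $\delta\in[-\epsilon,\epsilon]^d$ with $\mu_{y_{i'}}(x_{i'}+\delta)>M/2$. By Eq. (3) and $N(\theta)\le C_1M/\gamma$,

$$\|U(x_i-x_{i'})\|\le2r_0\quad\Longrightarrow\quad\mu_{y_{i'}}(x_i+\delta)>\frac M2-\frac{\sqrt2M}3>0.\tag{6}$$

Let $\Sigma$ be the covariance matrix of the inputs. Since $\|U\|_F\le1$,

$$\frac1n\sum_i\|U(x_i-\bar x)\|^2=\mathrm{tr}(U\Sigma U^\top)\le\nu^2.$$

By Markov's inequality, $I=\{i:\|U(x_i-\bar x)\|\le r_0\}$ omits at most $n\nu^2/r_0^2=\eta n$ samples. If $\epsilon^2d\ge CR^2$, then $R\le r_0$ and it omits none.

A class $a$ of frequency greater than $\beta+\eta$ contains a confident sample $i'\in I$. By Eq. (6), its perturbation sends every sample of $I$ to class $a$, proving (ii). If there are two such classes, at least one differs from the label of any given $i\in I$. So no sample of $I$ is robust, proving (iii). $\square$

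*Proof of Cor 4.2.* Padding preserves the separation and $R$. For large $d$ we have $D=d$ and $\epsilon^2d\ge CR^2$, while $t$ tends to zero polynomially. Thus Thm 4.1 applies with $\eta=0$. Once $\beta<1/n$, the frequency condition holds as well. $\square$

*Proof of Prop 4.3.* Keep the notation of the proof of Thm 4.1. The same trace bound gives $\frac1n\sum_i\|U(x_i-x_{\pi(i)})\|^2\le\rho^2$. Hence the hypothesis of Eq. (6), with $i'=\pi(i)$, fails for at most $n\rho^2/(4r_0^2)$ indices. Since $\pi$ is a permutation, $\pi(i)$ fails to be confident for at most $\beta n$ indices. Every remaining box $Q_i$ contains a point classified as $y_{\pi(i)}\ne y_i$. $\square$

*Proof of Thm 5.1.* Take $A=o$ in Lemma A.3, $c=\min\{c_1,1/(6C_1)\}$ and $M=\log(1/t)$. By Eq. (3), the network witnessing the margin has $\mu_{y_i}\ge\gamma-\sqrt2\epsilon\sqrt d\ge\gamma/2$ throughout each $Q_i$. Multiplying its output layer by $2M/\gamma$ gives $0<N\le2M/\gamma$ and PGD loss at most $ot$. So Lemma A.3 applies.

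Each box has Euclidean diameter $2\epsilon\sqrt d$. For a near-optimal network and a confident sample, the margin throughout the box therefore exceeds

$$\frac M2-\sqrt2\,\frac{C_1M}\gamma\,2\epsilon\sqrt d\ \ge\ \frac M2-\frac{\sqrt2M}3>0.$$

Every confident sample is thus robust. $\square$

*Proof of Cor 5.2.* The first claim is Thm 5.1 with $K_1=c\gamma$ and $\lambda\le\gamma^{2/L}\min\{c,\xi^3\}$. For the second, write $X=\epsilon^2d\le D$ and take $c,C$ from Thm 4.1. Choose $K_2$ so that all $X\ge K_2^2$ satisfy

$$e^{-\kappa X/2}\le\lambda X^{-1/L}\le\min\{c,\xi^3\},\qquad C\nu_0^2/X\le\xi.$$

Then Thm 4.1 applies with $\beta,\eta\le\xi$. $\square$

*Proof of Thm 5.4.* Lemma A.3 with $L=2$ remains valid with $\mathrm{Lip}$ in place of $N$. Indeed, the penalty now equals $\lambda\,\mathrm{Lip}$, so the rescaling and AM–GM steps are unnecessary. Margins are $\sqrt2\,\mathrm{Lip}$-Lipschitz on the convex hull of the boxes. If $t<n^{-3}$, the lemma makes every sample confident.

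For (i), let $X_a$ be the set of inputs of class $a$. The logits $\max\{0,r-\mathrm{dist}(z,X_a)\}$, taken to be zero for an empty class, are each $1$-Lipschitz and have margin $r$ at every sample. Mollify them and apply Lemma A.1. This gives a network whose logits are within $r/4$ of these and are each $2$-Lipschitz on a cube containing the boxes. After division by $2\sqrt o$, it has $\mathrm{Lip}\le1$ and margin at least $\gamma=r/(4\sqrt o)$. The proof of Thm 5.1 now applies, and $t=\lambda/\gamma<n^{-3}$ if $c$ is small.

For (ii), note that $\mathrm{Lip}\le N$. As in the proof of Thm 4.1, Thm 3.3 lets us apply Lemma A.3 with $\gamma=\epsilon\sqrt d$ and $t=\lambda/\gamma<n^{-3}$. This gives the PGD accuracy. Set $C=3C_1$, and suppose that $y_i\ne y_{i'}$ and $\|x_i-x_{i'}\|\le\gamma/C$. Choose $\delta\in[-\epsilon,\epsilon]^d$ with $\mu_{y_{i'}}(x_{i'}+\delta)>M/2$. Then $\mu_{y_{i'}}(x_i+\delta)>M/2-\sqrt2M/3>0$, so sample $i$ is not robust. Such a pair exists because $r\le\gamma/C$. $\square$
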